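# A short complexity proof for variable-norm cubic regularization in unconstrained minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Martínez and Raydan showed that their variable-norm cubic regularization method has first-order complexity $O(\varepsilon^{-3/2})$ for functions with Lipschitz-continuous Hessian. We derive this theorem from one identity and two one-line estimates. The hypotheses on inexact subproblem solutions are theirs. The only other hypothesis is a bound on the starting value of the regularization parameter, which they use tacitly and without which the theorem fails. When the subproblems are solved exactly, one more line gives their second-order bound $O(\varepsilon^{-3})$, now for any orthonormal basis. The shorter proof also lowers the dimension factor of the first-order bound from $n^2$ to $n^{3/4}$. An example shows that the exponent $3/4$ is attained for an admissible choice of the starting values.

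**Keywords** Smooth unconstrained minimization · Cubic regularization · Variable norms · Worst-case complexity

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

in which $f$ has a Lipschitz-continuous Hessian and need not be convex.

Griewank [8] proposed adding a cubic penalty to Newton's model. Nesterov and Polyak [12] proved that the resulting method reaches a gradient of norm at most $\varepsilon$ in $O(\varepsilon^{-3/2})$ iterations, and adaptive and inexact versions were analyzed in [1,4,9]. Martínez and Raydan [11] obtained the same order for a method based on the separable models of [10]. Their model has signed third-order terms, it is minimized over a box, and the norm that regularizes it changes between iterations. Separable regularization was later used in other algorithms [2,6].

The main result of [11] is the first-order bound in its Theorem 2.1. It rests on two lemmas that move back and forth among several norms. The second-order bound, Theorem 2.2 of [11], needs two further lemmas, an eigenbasis of the Hessian, and a case analysis of one-dimensional cubics. The most compact related analysis that we know is that of Gratton and Toint [7], which uses separate lemmas for the predicted decrease, the regularization parameter and the step length. It treats a method with a ratio test, a fixed norm, no signed terms and no box, so it does not contain the theorem of [11].

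Our proof starts from the identity

$$\text{change in } f=\text{model}-\text{cubic terms}+\text{Taylor remainder}$$

and bounds each term by a power of the length that appears in the descent test. The identity bounds the regularization parameter, and its gradient bounds the new gradient of $f$. Only steps that are short in this length have to be examined, and these never reach the boundary of the box. The first-order theorem thus takes one lemma and two displayed estimates. The second-order theorem, for exact subproblem solutions, takes one more estimate and no further lemma.

The underlying plan is classical: bound the regularization parameter, bound the gradient by the squared step, and add up the decreases [1,4,12]. We do not replace it with a new principle; the simplification lies in how it is carried out. Keeping to the regularizing norm is an idea of [7], and reading curvature from the Hessian of the model is standard; see [5]. No result from these papers, or from [11], is used in the proofs.

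Section 2 states the algorithm and proves the bounds. Section 3, on which those proofs do not depend, gives examples concerning the hypotheses and the dimension factor. Section 4 contains closing comments.

## 2 The model algorithm and its convergence properties

Let $\|\cdot\|$ be the Euclidean norm. Given $x\in\mathbb R^n$, put

$$q(s)=\nabla f(x)^Ts+\tfrac12 s^T\nabla^2f(x)s,\qquad R(s)=f(x+s)-f(x)-q(s).$$

As in [11], we fix $\gamma>0$ such that, for all $x$ and $s$,

$$|R(s)|\le\gamma\|s\|^3\qquad\text{and}\qquad\|\nabla R(s)\|\le\gamma\|s\|^2. \tag{2}$$

Such a $\gamma$ exists because the Hessian is Lipschitz continuous. The algorithm has positive parameters $\alpha$, $\rho_{max}$, $\Delta$, $\sigma_{small}$ and a parameter $\eta>1$. Define

$$L=\alpha+\rho_{max}+\sqrt n\,\gamma,\qquad \sigma_{max}=\max\{\sigma_{small},2\eta L\},\qquad M=\rho_{max}+\sigma_{max}. \tag{3}$$

The constant $\sigma_{max}$ is the one in [11].

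**Algorithm 2.1** (Martínez and Raydan [11]) Given $x^0$, perform the following steps for $k=0,1,\dots$, with $x=x^k$.

**Step 1:** Select an orthogonal matrix $Q$, a vector $\rho\in[-\rho_{max},\rho_{max}]^n$ and a starting value $\sigma\in[0,\sigma_{max}]$.

**Step 2:** Write $v=Q^Ts$ and $c(s)=\sum_{i=1}^n(\rho_iv_i^3+\sigma|v_i|^3)$. Obtain a trial step $s$ by approximately solving

$$\text{Minimize } m(s):=q(s)+c(s)\quad\text{subject to}\quad\|v\|_\infty\le\Delta. \tag{4}$$

**Step 3:** Let $r=\|v\|_3$. If

$$f(x+s)\le f(x)-\alpha r^3, \tag{5}$$

accept $s$, set $x^{k+1}=x+s$ and end the iteration. If not, reject $s$, replace $\sigma$ by $\max\{\sigma_{small},\sigma'\}$ for some $\sigma'\in[\eta\sigma,2\eta\sigma]$, and return to Step 2.

*Remark* Step 1 in [11] asks only that $\sigma\ge0$. Lemma 2.1 there nevertheless concludes that $\sigma\le\sigma_{max}$, which presupposes the same bound on the starting value. Example 3.1 below shows that the theorem is false for unrestricted starting values. Meeting the bound requires no knowledge of $\gamma$, since any value in $[0,\sigma_{small}]$ will do. The practical algorithm of [11] starts from $\sigma=0$.

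The two conditions that [11] imposes on trial steps are

$$m(s)\le0 \tag{6}$$

and, for a fixed $\beta\ge0$,

$$\|v\|_\infty=\Delta\qquad\text{or}\qquad\|\nabla m(s)\|\le\beta\|s\|^2. \tag{7}$$

A global minimizer of (4) satisfies both.

The proofs use the identity

$$f(x+s)-f(x)=m(s)-c(s)+R(s), \tag{8}$$

which holds for all $s$ by the definitions. They also use the elementary inequalities

$$\|v\|_\infty\le\|v\|_4\le r\qquad\text{and}\qquad\|s\|=\|v\|\le n^{1/6}r, \tag{9}$$

the last of which is Hölder's.

**Lemma 2.1** *Suppose that all trial steps satisfy (6). Then $\sigma\le\sigma_{max}$ at all times, and each iteration ends after at most $J=1+\max\{0,\lceil\log_\eta(L/\sigma_{small})\rceil\}$ rejections.*

*Proof* Since $c(s)\ge(\sigma-\rho_{max})r^3$, the identity (8) together with (2), (6) and (9) gives

$$f(x+s)-f(x)\le(\rho_{max}-\sigma+\sqrt n\,\gamma)\,r^3=(L-\sigma-\alpha)\,r^3 .$$

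A step can therefore be rejected only when $\sigma<L$, and the next value of $\sigma$ is then at most $\max\{\sigma_{small},2\eta L\}=\sigma_{max}$. After $j\ge1$ rejections we have $\sigma\ge\eta^{j-1}\sigma_{small}$, which is at least $L$ when $j=J$. □

Thus the sequence $\{x^k\}$ is infinite, and each iteration evaluates $f$ at no more than $J+1$ trial points. A bound on iterations is therefore also a bound on evaluations, up to this factor. We can now prove the main theorem.

**Theorem 2.1** *Suppose that all trial steps of Algorithm 2.1 satisfy (6) and (7). Let $f_{min}\le f(x^0)$ and $\varepsilon>0$, and put*

$$K=3M+n^{1/3}(\gamma+\beta),\qquad \tau_1=\min\{\Delta,\sqrt{\varepsilon/K}\}.$$

*Then at most $(f(x^0)-f_{min})/(\alpha\tau_1^3)$ iterations $k$ satisfy both $\|\nabla f(x^{k+1})\|>\varepsilon$ and $f(x^{k+1})>f_{min}$.*

*Proof* Suppose that the step $s$ accepted at iteration $k$ has $r<\tau_1$. Then $\|v\|_\infty<\Delta$, so the second alternative in (7) holds. By Lemma 2.1, the $i$th entry of $Q^T\nabla c(s)$, namely $3(\rho_iv_i+\sigma|v_i|)v_i$, has modulus at most $3Mv_i^2$. Differentiating (8) and using (2) and (9), we obtain

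$$\|\nabla f(x^{k+1})\|\le\beta\|s\|^2+3M\|v\|_4^2+\gamma\|s\|^2\le Kr^2<\varepsilon .$$

Hence every iteration being counted has $r\ge\tau_1$, and by (5) it lowers $f$ by at least $\alpha\tau_1^3$. No iteration raises $f$. So if $k$ is the $N$th iteration counted, then $f_{min}<f(x^{k+1})\le f(x^0)-N\alpha\tau_1^3$. □

The theorem of Martínez and Raydan follows with its original constant.

**Corollary 2.1** ([11, Theorem 2.1]) *Under the same hypotheses, the number of these iterations is at most*

$$\frac{f(x^0)-f_{min}}{\alpha n^{-1/2}\min\{\Delta^3,\beta_2^3\varepsilon^{3/2}\}},\qquad\text{where }\ \beta_2=\big(3\rho_{max}\sqrt n+3\sigma_{max}\sqrt n+\gamma+\beta\big)^{-1/2}.$$

*Proof* We have $K\le n^{1/3}\beta_2^{-2}$, and so $\tau_1\ge n^{-1/6}\min\{\Delta,\beta_2\varepsilon^{1/2}\}$. □

We turn to second-order stationarity. Let $\lambda_1(B)$ denote the least eigenvalue of a symmetric matrix $B$. In contrast with [11], the matrix $Q$ is not required to diagonalize the Hessian.

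**Theorem 2.2** *Suppose that all trial steps of Algorithm 2.1 are global minimizers of (4). Let $f_{min}\le f(x^0)$ and $\varepsilon_2>0$, and put $\tau_2=\min\{\Delta,\varepsilon_2/(6M)\}$. Then at most $(f(x^0)-f_{min})/(\alpha\tau_2^3)$ iterations $k$ satisfy both $\lambda_1(\nabla^2f(x^k))\le-\varepsilon_2$ and $f(x^{k+1})>f_{min}$.*

*Proof* An accepted step with $r<\tau_2$ lies in the interior of the box. The function $m$ is twice continuously differentiable, so its Hessian at this minimizer is positive semidefinite. By Lemma 2.1 and (9),

$$0\preceq\nabla^2m(s)=\nabla^2f(x^k)+6Q\,\mathrm{diag}(\rho_iv_i+\sigma|v_i|)\,Q^T\preceq\nabla^2f(x^k)+6Mr\,I .$$

Thus $\lambda_1(\nabla^2f(x^k))\ge-6Mr>-\varepsilon_2$. Every iteration being counted therefore has $r\ge\tau_2$, and the count ends as in Theorem 2.1. □

The proof of Theorem 2.2 in [11] has $12(\sigma_{max}+1)$ where we have $6M$. Since $\rho_{max}\le\sigma_{max}$, our constant is the smaller one, and that theorem follows as well.

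**Corollary 2.2** *Suppose that the sequence $\{f(x^k)\}$ is bounded below.*

*(a) Under the hypotheses of Theorem 2.1, $\nabla f(x^k)\to0$.*

*(b) Under the hypotheses of Theorem 2.2, also $\min\{0,\lambda_1(\nabla^2f(x^k))\}\to0$.*

*Proof* Take $f_{min}<\inf_kf(x^k)$. The theorems then say that each positive tolerance is violated only finitely often. □

If $\{x^k\}$ has a limit point $x^*$, the monotone sequence $\{f(x^k)\}$ is bounded below by $f(x^*)$. By continuity, $\nabla f(x^*)=0$ in case (a), and in addition $\nabla^2f(x^*)\succeq0$ in case (b).

**Corollary 2.3** *Under the hypotheses of Theorem 2.2, at most $(f(x^0)-f_{min})/(\alpha\min\{\tau_1,\tau_2\}^3)$ iterations satisfy $f(x^{k+1})>f_{min}$ together with at least one of $\|\nabla f(x^{k+1})\|>\varepsilon$ and $\lambda_1(\nabla^2f(x^k))\le-\varepsilon_2$.*

*Proof* By the proofs of the two theorems, each such iteration has $r\ge\min\{\tau_1,\tau_2\}$, and the same count applies. □

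Finally, consider the role of the dimension, with $\gamma$, $\beta$ and the parameters held fixed. Both $M$ and $K$ grow like $\sqrt n$. The coefficient of $\varepsilon^{-3/2}$ is therefore of order $n^{3/4}$ in Theorem 2.1, whereas it is of order $n^2$ in Corollary 2.1.

## 3 Illustrative examples

The first example shows that none of (6), (7) and the bound on the starting value of $\sigma$ can be omitted from Theorem 2.1.

**Example 3.1** Take $n=1$, $f(x)=x$, $x^0=1$, $f_{min}=0$, $Q=1$, $\rho=0$ and $\alpha=\Delta=1$. For $\sigma\ge4/3$ the global minimizer of (4) is $s=-(3\sigma)^{-1/2}$, and it passes the test (5).

- *Unrestricted starting values.* Start iteration $k$ from $\sigma=4^{k+1}/3$ and solve (4) exactly. Then $x^k=2^{-k}$.
- *Without (6).* Start from $\sigma=0$ and propose $s=1$, which satisfies (7) and is rejected. Repeat until $\sigma\ge4^{k+1}/3$, and then solve (4) exactly. Then $x^k\ge2^{-k}$.
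- *Without (7).* Always propose $s=0$. Then $x^k=1$.

In all three cases $f'(x^k)=1$ and $f(x^k)>f_{min}$ for every $k$, so no finite bound holds when $\varepsilon<1$.

The second example shows that the exponent $3/4$ cannot be lowered. Following the practice of [3], we prescribe the iterates and fit a function to them.

**Proposition 3.1** *Fix $\gamma>0$ and the parameters of Algorithm 2.1. Let $n\ge2$ and $\sigma=\sqrt n\,\gamma/(12\pi^2)$, and suppose that $3\sigma\ge\alpha$ and $0<\varepsilon<3\sigma\Delta^2$. There is a function $f$ with Lipschitz-continuous Hessian that satisfies (2), and a run of Algorithm 2.1 on $f$, with the following properties. Every iteration starts from this $\sigma$ and solves (4) exactly. For every $f_{min}\le f(x^0)$, the number of iterations counted in Theorem 2.1 is at least*

$$\frac{n^{3/4}\gamma^{3/2}\,(f(x^0)-f_{min})}{16\pi^3\alpha\,\varepsilon^{3/2}}-1 .$$

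*Proof* Let $t=\sqrt{\varepsilon/(3\sigma)}$, so that $t<\Delta$. Let $d=t\,(1,n^{-1/3},\dots,n^{-1/3})^T$ and $r=\|d\|_3$. Then $r^3\le2t^3$ and $\|d\|^3\ge\sqrt n\,t^3$. Define

$$g=-3\sigma(d_1^2,\dots,d_n^2)^T,\qquad \psi(z)=z-\frac{\sin2\pi z}{2\pi},\qquad f(x)=g^Tx+(3\sigma-\alpha)\,r^3\,\psi\!\left(\frac{d^Tx}{\|d\|^2}\right).$$

Since $|\psi'''|\le4\pi^2$, the Hessian of $f$ is Lipschitz continuous with constant

$$\frac{4\pi^2(3\sigma-\alpha)r^3}{\|d\|^3}\le\frac{24\pi^2\sigma}{\sqrt n}=2\gamma,$$

and (2) follows by Taylor's theorem. At each integer $k$ we have $\psi(k)=k$ and $\psi'(k)=\psi''(k)=0$. As $g^Td=-3\sigma r^3$, this gives

$$f(kd)=-k\alpha r^3,\qquad\nabla f(kd)=g,\qquad\nabla^2f(kd)=0 .$$

Run the algorithm from $x^0=0$ with $Q=I$, $\rho=0$ and starting value $\sigma$, which is admissible by (3). At the point $kd$ the model is the convex function $g^Ts+\sigma\|s\|_3^3$. Its gradient vanishes at the feasible point $s=d$, which is therefore a global minimizer, and (5) holds there with equality. Hence $x^k=kd$ for all $k$.

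Every iterate has $\|\nabla f(x^k)\|=\|g\|>3\sigma t^2=\varepsilon$, and every iteration lowers $f$ by $\alpha r^3\le2\alpha t^3$. So at least $(f(x^0)-f_{min})/(2\alpha t^3)-1$ iterations are counted. It remains to substitute $t^{-3}=n^{3/4}\gamma^{3/2}/(8\pi^3\varepsilon^{3/2})$. □

## 4 Final remarks

The complexity theory of [11] reduces to estimates of the value, the gradient and the Hessian of the cubic terms, all in terms of the length $r$ that the descent test already uses. The basis $Q$ and the coefficients $\rho_i$ matter for computation, but the proofs need only that $Q$ is orthogonal and that $\rho$ is bounded.

Proposition 3.1 relies on the freedom to start each iteration from a value of $\sigma$ of order $\sqrt n$. We have not determined whether the exponent $3/4$ is also attained when every iteration starts from $\sigma=0$, as in the practical algorithm of [11].
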